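# Black-Box Time–Space Lower Bounds for Quantum-to-Classical-to-Quantum Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-to-classical-to-quantum (QCQC) shadow tomography estimates $\operatorname{tr}(O\rho)$ by measuring copies of a $d$-dimensional state $\rho$, preparing new states from the outcomes, and measuring these with $O$. For $\|O\|\le1$, the small-space procedures of Honjani and Heidari reach error $\epsilon$ with $O(dB/\epsilon^2)$ measurements when $\operatorname{tr}(O^2)\le B$, and with $O(9^k/\epsilon^2)$ when $O$ acts on $k$ qubits. This paper proves matching lower bounds for procedures that use $O$ as a black-box measurement and carry only $S$ classical bits from one measurement to the next. The bounds hold for $\epsilon$ below an absolute constant and lose only a factor polynomial in $S+\log(d/\epsilon)$. The first allows arbitrary adaptive single-copy measurements of $\rho$, and the second applies to random Pauli snapshots. Both allow arbitrary, adaptively chosen prepared states and unlimited computation. In this model, improving either exponent at constant accuracy requires exponentially many bits of memory.

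## I. Introduction

Shadow tomography predicts expectation values of an unknown quantum state without reconstructing the state [1]. Classical shadow tomography (CST) does so from single-copy measurements in random bases [2]. It needs few copies, but evaluating an observable on the resulting snapshots can take exponential time and space.

Honjani and Heidari [3] moved this evaluation to a quantum computer. Their QCQC procedures turn each snapshot into a quantum state, measure it repeatedly with the observable $O$, and add the results to a counter. The snapshot is then discarded, so very little memory is needed. The cost lies in the number of repetitions. With Clifford snapshots it is $O(dB/\epsilon^2)$, where $\operatorname{tr}(O^2)\le B$. With Pauli snapshots it is $O(9^k/\epsilon^2)$ for a bounded $k$-qubit observable.

There are many ways one might try to lower these counts. A procedure could prepare entangled states, use earlier outcomes of $O$ to choose its next state, or replace the counter by a nonlinear estimator. We show that in small space none of these changes the exponents.

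Let $S$ be the number of bits kept between measurements, and let $L=S+\log_2(d/\epsilon)$. For $\epsilon$ below an absolute constant, the total number of measurements obeys the following bounds.

| Observable, with $\Vert O\Vert\le1$ | Measurements of $\rho$ | Upper bound [3] | This paper |
|---|---|---|---|
| $\operatorname{tr}(O^2)\le B$, $1\le B\le d$ | any adaptive single-copy | $O(dB/\epsilon^2)$ | $\Omega\big(dB/(\epsilon^2L^{8})\big)$ |
| on $k$ qubits, $d=2^k$ | random Pauli | $O(9^k/\epsilon^2)$ | $\Omega\big(9^k/(\epsilon^2L^{14})\big)$ |

The lower bounds hold already for one observable. They concern procedures that, like those of [3], use $O$ only by measuring it on prepared states. They do not cover procedures that inspect a circuit for $O$, run it coherently, or keep qubits between measurements. Stored snapshots count toward $S$.

The proofs cannot simply bound the information in the measurement record, since far shorter records determine the answer (Proposition 1). Indeed, $9^k$ measurements are more than enough to learn all of $O$ to constant accuracy [8]. We instead follow the information that survives in memory, at every dyadic time scale.

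### A. Other related works

QCQC is closely related to wire cutting [4]. For a cut of dimension $d$, Lowe et al. [5] obtained $O(d^2/\epsilon^2)$ runs and a lower bound of $\Omega(d/\epsilon^2)$. Harrow and Lowe [6] obtained overhead $O(dr)$ for observables of rank $r$ and proved it optimal for $r=1$. These lower bounds assume a fixed measure-and-prepare rule and need no space restriction. Ours assumes a space restriction, allows adaptive rules, and matches the upper bound at every rank when the space is small.

The optimal quasiprobability weights for wire cutting are known [7], but they do not imply lower bounds on the number of runs [6]. Harada et al. [8] avoid these weights by learning the observable as a $d\times d$ matrix. Anshu, Landau and Liu [9] studied the related problem in which copies of a second state take the place of $O$.

Memory–sample tradeoffs are known for learning and detection from a stream [10]–[12]. Here the procedure also has an oracle that reveals the hidden parameter of the stream.

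Several of our tools have earlier counterparts:

- Recursive halving of a small-space computation goes back at least to [13], and Fisher information under bit constraints is studied in [14].
- The Gaussian rotation in Section III-B is due to Maurey and Pisier [15].
- Lemma 5 is a complex-valued version of composition in differential privacy [16].
- The splitting in Lemma 6 resembles presampling [17].
- Lemma 7 is in the spirit of generalization bounds for stable algorithms [18], [19].

## II. Preliminaries and Model Formulation

**Notations:** The dimension $d\ge2$ is a power of two, and $\mathbb I$ is the identity. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For a random variable, $\|\xi\|_{(q)}=(\mathbb E|\xi|^q)^{1/q}$. All implicit constants are absolute. Throughout,
$$L=S+\log_2(d/\epsilon),\qquad q=2\lceil L\rceil .$$

### A. Problem Formulation

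**Definition 1.** A *$(T,S)$-procedure* has memory contents $M_0,\dots,M_T\in\{0,1\}^S$, with $M_0$ fixed. At step $t$, the pair $(t,M_{t-1})=(t,m)$ selects one of two actions.

- A *copy step* measures a fresh copy of $\rho$ with a POVM determined by $(t,m)$.
- A *shot* prepares a state $\sigma_{t,m}$ and measures it with $O$, returning an eigenvalue.

Then $M_t$ is an arbitrary randomized function of $t$, $m$ and the outcome. No quantum system survives the step. The output is a function of $M_T$. All these rules may depend on a read-only random string.

In a *Pauli procedure*, every copy step draws an independent uniform basis from $\{X,Y,Z\}$ for each qubit, using fresh randomness. Its outcome, the *snapshot*, consists of the bases and the measured signs.

**Problem 1.** Given $\epsilon>0$ and a class of observables with $\|O\|\le1$, find a procedure that, for every $\rho$ and every $O$ in the class, outputs $\operatorname{tr}(O\rho)$ to within $\epsilon$ with probability at least $2/3$. The procedure may be told $\operatorname{tr}(O)$.

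For an observable on $k$ specified qubits, the other qubits can be put in a fixed state, so we take $d=2^k$. For one observable, the results of [3] read as follows.

**Theorem 1** ([3]). *With $S=\operatorname{polylog}(d/\epsilon)$, Problem 1 can be solved in $O(dB/\epsilon^2)$ steps for the class $\operatorname{tr}(O^2)\le B$, where $B\ge1$. With the same space, a Pauli procedure solves it in $O(9^k/\epsilon^2)$ steps for $k$-qubit observables.*

### B. Normal Form

Estimating the bias of a coin already takes $\Omega(\epsilon^{-2})$ copies. We call this the *trivial bound*.

Each proof below specifies a distribution of inputs. We fix a read-only string for which the average success probability is at least $2/3$. We assume $T\le d^4/\epsilon^2$, since otherwise there is nothing to prove, and pad $T$ to a power of two. After each step we overwrite the memory by a uniform string with probability $1/(100T)$. This lowers the success probability by at most $0.01$. The resulting procedure has two properties.

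- **(P1)** Given the past and the outcome of step $t$, every value of $M_t$ has probability at least $e^{-O(L)}$.
- **(P2)** There are only $e^{O(L)}$ states $\sigma_{t,m}$.

We use two elementary inequalities. For an event $\mathcal E$, Jensen's inequality gives
$$\mathbb E[\xi\mid\mathcal E]\le\ln\mathbb E e^{\xi}+\ln\frac1{\Pr(\mathcal E)}.\tag{1}$$
For $e^{O(L)}$ random variables $\xi_j$, bounding $\max_j|\xi_j|^q$ by $\sum_j|\xi_j|^q$ gives
$$\mathbb E\max_j\xi_j^2=O\big(\max_j\|\xi_j\|_{(q)}^2\big).\tag{2}$$

## III. Main Results

Both proofs move $\rho$ along a path with parameter $\theta$ while $O$ stays fixed. The value of $\operatorname{tr}(O\rho)$ changes by more than $2\epsilon$ along the path, so the output distribution must change. We first bound how fast it can do so.

### A. A Dyadic Bound

Let $M_0,\dots,M_T$ be a Markov chain with fixed start and positive transition matrices $K_t$, differentiable in $\theta$. Let $b$ be a power of two dividing $T$. For a dyadic interval $I=(t_0,t_1]$ of length at most $b$, write $M_I=(M_{t_0},M_{t_1})$, and let $I',I''$ be its two halves.

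Fix $\theta$ and choose any real function $u_I$ of $M_I$ for each such $I$. Put $\bar u_I=u_I-\mathbb E[u_I\mid M_{t_0}]$, and define the *defects*
$$\Delta_I=\begin{cases}\partial_\theta\ln K_t(M_I)-\bar u_I,& I=\{t\},\\ \mathbb E[\bar u_{I'}+\bar u_{I''}\mid M_I]-\bar u_I,&|I|\ge2.\end{cases}$$

**Lemma 1.** *For every $f:\{0,1\}^S\to[0,1]$,*
$$|\partial_\theta\mathbb Ef(M_T)|\le\Big(\sum_{|I|=b}\mathbb E\bar u_I^2\Big)^{1/2}+\sum_{j=0}^{\log_2b}\Big(\sum_{|I|=2^j}\mathbb E\Delta_I^2\Big)^{1/2}.$$

*Proof.* Write $f=f(M_T)$. Differentiating the probability of a trajectory gives
$$\partial_\theta\mathbb Ef=\sum_{|I|=1}\mathbb E[f(\bar u_I+\Delta_I)].$$
Given $M_I$, the memory at the midpoint of $I$ is independent of $M_T$. Hence
$$\mathbb E[f(\bar u_{I'}+\bar u_{I''})]=\mathbb E[f(\bar u_I+\Delta_I)].$$
Applying this at each scale yields
$$\partial_\theta\mathbb Ef=\mathbb E\Big[f\sum_{|I|=b}\bar u_I\Big]+\sum_j\mathbb E\Big[f\sum_{|I|=2^j}\Delta_I\Big].$$
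Both $\bar u_I$ and $\Delta_I$ have mean zero given $M_0,\dots,M_{t_0}$. The terms of each sum over $I$ are therefore orthogonal, and Cauchy–Schwarz finishes the proof. ∎

### B. QCQC with Clifford and Other Single-Copy Measurements

Let $\epsilon\le1/8$, $d\ge512$ and $1\le B\le d$. Set $r=\min\{\lfloor B\rfloor,d/512\}$ and $\alpha=4\epsilon$. For a nonzero $d\times r$ matrix $W$, define
$$\rho(W)=(1-\alpha)\frac{\mathbb I}{d}+\alpha\frac{WW^\dagger}{\|W\|_2^2}.$$
Draw $W_0$ and $W_{\pi/2}$ with independent standard complex Gaussian entries, and put
$$W_\theta=W_0\cos\theta+W_{\pi/2}\sin\theta .$$
The observable $O$ is the projector onto the column space of $W_0$, and the state is $\rho(W_\theta)$. The input distribution takes $\theta\in\{0,\pi/2\}$ uniformly. We write $\mathbb E_W$ for the average over the two matrices.

We compare the procedure with a *reference chain*, in which every shot independently returns $1$ with probability $r/d$. Its transition matrix over $I$ is denoted by $Q_I$, and depends only on $W_\theta$. Take
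$$b=\min\{T,d\},\qquad u_I=\partial_\theta\ln Q_I(M_I).$$
Let $\eta$ be the maximum of $|u_I|$ over dyadic intervals of length at most $b$ and all values of $M_I$.

The first lemma shows that the reference chain retains little information about $\theta$.

**Lemma 2.** *For every $\theta$, $\ \mathbb E_W\eta^2=O(\epsilon^2L^4/r)$.*

*Proof.* Merge each copy step with its memory update, so that it becomes a POVM indexed by the next memory value. In total there are $e^{O(L)}$ POVM elements $E$. Put $W=W_\theta$ and
$$\beta^2=16\alpha^2d^2\max_E\frac{\operatorname{tr}(W^\dagger EW)}{\operatorname{tr}(E)\,\|W\|_2^4}.$$

We bound the gradient of $\ln Q_I(m,m')$ in $W$. Since $\rho$ is scale invariant, it suffices to consider directions $H$ with $\|H\|_2=1$ and $\operatorname{Re}\operatorname{tr}(W^\dagger H)=0$. The probability $p_E=\operatorname{tr}(E\rho(W))$ satisfies
$$p_E\ge\frac{\operatorname{tr}(E)}{2d},\qquad \partial_Hp_E=\frac{2\alpha\operatorname{Re}\operatorname{tr}(W^\dagger EH)}{\|W\|_2^2}.$$
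By Cauchy–Schwarz,
$$(\partial_Hp_E)^2\le\frac{\beta^2}{4d^2}\operatorname{tr}(E)\operatorname{tr}(H^\dagger EH).$$

Let $s_t=\partial_H\ln p_E$ for the element observed at step $t$, and let $s_t=0$ for a shot. Then $|s_t|\le\beta$. Given the past, $s_t$ has mean zero and variance at most $\beta^2/(2d)$, because the elements of a POVM sum to $\mathbb I$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $|I|\le d$,
$$\mathbb E_Q\Big[\exp\Big(\sum_{t\in I}s_t/\beta\Big)\Bigm|M_{t_0}\Big]\le e .$$
Now (1) and (P1) give
$$\partial_H\ln Q_I(M_I)=\mathbb E_Q\Big[\sum_{t\in I}s_t\Bigm|M_I\Big]\le O(\beta L).$$
Thus each gradient has norm $O(\beta L)$.

The velocity $\partial_\theta W_\theta$ is standard Gaussian and independent of $W_\theta$. Given $W_\theta$, each value of $u_I$ is therefore a centered Gaussian of variance $O(\beta^2L^2)$. By (2), $\mathbb E_W\eta^2=O(L^3)\,\mathbb E_W\beta^2$.

It remains to bound $\mathbb E_W\beta^2$. The ratio $\operatorname{tr}(W^\dagger EW)/(r\operatorname{tr}E)$ is a convex combination of standard exponential variables. By (2), its maximum over $E$ has second moment $O(L^2)$. Also $\|W\|_2^2$ has the Gamma distribution with shape $dr$, so $\mathbb E_W\|W\|_2^{-8}=O((dr)^{-4})$. Cauchy–Schwarz gives $\mathbb E_W\beta^2=O(\alpha^2L/r)$. ∎

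The next lemma shows that each actual shot is close to a reference shot. Define
$$\chi=\max_{t,m}\operatorname{KL}\big(\operatorname{Ber}(\operatorname{tr}(\sigma_{t,m}O))\,\big\|\,\operatorname{Ber}(r/d)\big).$$

**Lemma 3.** $\mathbb E_W\chi=O(L^2/d)$.

*Proof.* For a fixed pure state $\sigma$, the variable $p=\operatorname{tr}(\sigma O)$ has the law of $\Gamma_r/\Gamma_d$, where $\Gamma_j$ is the sum of the first $j$ of $d$ independent standard exponentials. This ratio is independent of $\Gamma_d$, so $dp-r=\mathbb E[\Gamma_r-r\mid p]$. The inequalities of Jensen and Bernstein give
$$\|dp-r\|_{(q)}\le\|\Gamma_r-r\|_{(q)}=O(q\sqrt r).$$
The triangle inequality extends this to mixed $\sigma$. The divergence is at most $(2d/r)(p-r/d)^2$, so the claim follows from (P2) and (2). ∎

These two lemmas give the first main result.

**Theorem 2.** *Let $1\le B\le d$ and $\epsilon\le1/8$. If a $(T,S)$-procedure solves Problem 1 for all projectors with $\operatorname{tr}(O^2)\le B$, then*
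$$T=\Omega\Big(\frac{dB}{\epsilon^2L^8}\Big).$$

*Proof.* For $d<512$ this follows from the trivial bound. Otherwise use the construction above, in which $r=\Omega(B)$.

The quantity $\operatorname{tr}(O\rho)-(1-\alpha)r/d$ equals $\alpha$ at $\theta=0$. At $\theta=\pi/2$ it is nonnegative with mean $\alpha r/d$, so it exceeds $\alpha/4$ with probability less than $0.01$. Let $f$ indicate that the output exceeds $(1-\alpha)r/d+5\alpha/8$. Correctness implies that $\mathbb E_W\mathbb Ef$ differs by at least $1/4$ between the two ends of the path.

Fix the two matrices and $\theta$. The defects at length one vanish, since copy steps are the same in both chains and shots do not depend on $\theta$. For longer intervals, differentiating $Q_I=Q_{I'}Q_{I''}$ and the row sums of $Q_I$ gives
$$u_I=\mathbb E_Q[u_{I'}+u_{I''}\mid M_I],\qquad\mathbb E_Q[u_I\mid M_{t_0}]=0.$$

From any starting value, the divergence of the actual trajectory on $I$ from the reference trajectory is at most $|I|\chi$. By Pinsker's inequality, each of the three centering terms in $\Delta_I$ is $O(\eta\sqrt{|I|\chi})$.

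The rest of $\Delta_I$ is the difference between the actual and reference conditional expectations of $u_{I'}+u_{I''}$ given $M_I$. By the chain rule, the divergence between these two conditional laws has mean at most $|I|\chi$ under the actual chain. A second use of Pinsker's inequality therefore gives
$$\mathbb E\Delta_I^2=O(\eta^2|I|\chi).$$

Lemma 1 now yields
$$|\partial_\theta\mathbb Ef|\le\eta\sqrt{T/b}+O\big(\eta L\sqrt{T\chi}\big).$$
Integrate over $\theta$ and average over the matrices. Cauchy–Schwarz with Lemmas 2 and 3 gives
$$\frac14\le O\Big(\frac{\epsilon L^2}{\sqrt r}\Big)\Big(1+L^2\sqrt{T/d}\Big).\tag{3}$$

In the reference chain, the averaged acceptance probability is the same at both ends of the path. Hence also
$$\frac14\le2\,\mathbb E_W\sqrt{T\chi/2}=O\big(L\sqrt{T/d}\big).$$
The term $1$ in (3) can thus be absorbed into the other term. This leaves $1=O(\epsilon L^4\sqrt{T/(dr)})$, as claimed. ∎

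### C. QCQC with Pauli Measurements

Theorem 2 cannot give more than $4^k$ on $k$ qubits. To reach $9^k$, we use the fact that a Pauli snapshot depends on just one full-weight Pauli coefficient, chosen at random.

Let $P$ range over $\{X,Y,Z\}^{\otimes(k-1)}$, and put $D=3^{k-1}$ and $\gamma=h/\sqrt D$. The constant $h\le1/4$ is fixed in Lemma 4. For $x\in\{\pm1\}^D$, define
$$H_x=\gamma\sum_Px_PP,\qquad O_x=\begin{pmatrix}0&e^{-iH_x}\\e^{iH_x}&0\end{pmatrix},\qquad\rho_{\theta,x}=\frac{\mathbb I+\theta\,Y\otimes H_x}{2^k}.$$
The observable $O_x=X\otimes\cos H_x+Y\otimes\sin H_x$ is traceless and has eigenvalues $\pm1$. If $\|H_x\|\le1$ and $0\le\theta\le1$, then $\rho_{\theta,x}$ is a state, and
$$\operatorname{tr}(O_x\rho_{\theta,x})=\theta\,2^{1-k}\operatorname{tr}(H_x\sin H_x)\ge\theta h^2/2.$$

Let $\epsilon\le\epsilon_0:=h^2/6$ and $\theta_*=6\epsilon/h^2$. The input distribution takes $\theta\in\{0,\theta_*\}$ uniformly, and $x$ uniformly subject to $\|H_x\|\le1$. The target is $0$ in the first case and at least $3\epsilon$ in the second.

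Until Theorem 3 we assume $D\ge C_1L^7$ for a sufficiently large constant $C_1$. In forming the normal form, we also pad so that $T\ge D/L^7$. The symbol $\mathbb E_x$ denotes the uniform average over the whole cube.

**Lemma 4.** *For a suitable absolute constant $h$, and any $e^{O(L)}$ fixed states $\sigma$, at least $99\%$ of all $x$ satisfy $\|H_x\|\le1$ and $|\operatorname{tr}(\sigma O_x)|\le1-h^2/64$ for all these states.*

*Proof.* We use the following bound from [20]. Let $A_j$ be Hermitian matrices of size at most $d$ that are orthogonal in the Hilbert–Schmidt inner product, and let $g_j$ be independent standard Gaussians. Then
$$\mathbb E\Big\|\sum_jg_jA_j\Big\|\le2\varsigma+O\big(\sqrt{\varsigma v}\,(\ln d)^{3/4}\big),\qquad\varsigma^2=\Big\|\sum_jA_j^2\Big\|,\quad v=\max_j\|A_j\|_2 .$$
Here $\varsigma=h$ and $v=h(2/3)^{(k-1)/2}$. By Jensen's inequality, replacing Gaussians by signs costs a factor of at most $\sqrt{\pi/2}$. Thus $\|H_x\|\le C_0h$ with probability at least $0.995$, where $C_0\ge1$ does not depend on $h$. Set $h=1/(4C_0^2)$. On this event,
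$$\|H_x\|\le1,\qquad\|e^{iH_x}-\mathbb I-iH_x\|\le h/8.$$

Write a purification of $\sigma$ as $|0\rangle\psi_0+|1\rangle\psi_1$. The two outcome probabilities are $\frac12\|\psi_1\pm e^{iH_x}\psi_0\|^2$, so it suffices to show that both norms are at least $h/8$. If $\|\psi_0\|\le1/2$, this follows from the triangle inequality. Otherwise consider
$$F(x)=\|\psi_1\pm(\psi_0+iH_x\psi_0)\|.$$
This function is convex and $v$-Lipschitz, and $\mathbb E_xF^2\ge h^2/4$.

For such functions, Talagrand's inequality [21] gives $\Pr(|F-\operatorname{med}F|\ge y)\le4e^{-y^2/(16v^2)}$. Hence $\operatorname{med}F\ge h/2-O(v)$, and $F\ge h/4$ except with probability $e^{-\Omega((3/2)^k)}$. Since $(3/2)^k\ge D^{1/3}\ge C_1^{1/3}L^2$, a union bound completes the proof. ∎

We now replace the procedure by a chain that is defined for every $x$. A snapshot $\omega$ has probability
$$6^{-k}\big(1+\theta\gamma\langle a(\omega),x\rangle\big).\tag{4}$$
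If its bases are $(Y,P)$, then $a(\omega)$ is the unit vector at $P$ times the product of the measured signs. Otherwise $a(\omega)=0$. We draw a snapshot $\omega_t$ at every step, and ignore it during shots.

Choose an odd integer $\ell=\Theta(L)$ with $T(1-h^2/64)^\ell\le0.01$, and put $\phi(y)=y-y^\ell/\ell$. In the new chain, a shot returns $\pm1$ with probability
$$\tfrac12\big(1\pm\phi(\operatorname{tr}(\sigma O_x))\big).\tag{5}$$
We have $|\phi|\le1-1/\ell$ on $[-1,1]$, and $|\phi'|\le4$ on the complex disc of radius $1+1/\ell$.

For the $x$ in Lemma 4, this chain can be coupled to agree with the procedure except with probability $0.01$. Let $f$ indicate that the output exceeds $3\epsilon/2$. In the new chain, correctness then implies
$$\mathbb E_x\mathbb Ef\big|_{\theta=\theta_*}-\mathbb E_x\mathbb Ef\big|_{\theta=0}\ge\tfrac13-0.06>\tfrac14.\tag{6}$$

Replacing $x$ by $z\in\mathbb C^D$ in (4) and (5) defines complex weights $\Pr_z$ that sum to one and are entire in $z$. Fix $\theta$, a dyadic interval $I=(t_0,t_1]$ and the value of $M_{t_0}$. Call an event *basic* if it specifies $M_{t_1}$, possibly together with either one snapshot $\omega_t$, $t\in I$, or the memory at the midpoint. By (P1) and (4), basic events have probability at least $e^{-O(L)}$ at every $x$ in the cube.

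The next lemma shows that these probabilities are stable.

**Lemma 5.** *Let $R_I=c/(\gamma L^{5/2}\sqrt{|I|})$ for a sufficiently small constant $c>0$. If $x\in\{\pm1\}^D$ and $\|z-x\|_1\le R_I$, every basic event $\mathcal E$ satisfies*
$$\Big|\frac{\Pr_z(\mathcal E)}{\Pr_x(\mathcal E)}-1\Big|\le\frac1{10\ell}.$$

*Proof.* We have $\|H_z-H_x\|\le\gamma R_I$. Since $H_x$ is Hermitian, the Dyson series gives
$$\|O_z-O_x\|\le e^{\gamma R_I}-1\le2\gamma R_I\le1/\ell.$$
The ratio of the two weights of a trajectory is a product of at most $2|I|$ factors $\Lambda_j$, one for each snapshot and each shot. Under $\Pr_x$, each factor has conditional mean one. By (4), (5) and the bounds on $\phi$,
$$|\Lambda_j-1|\le\delta:=8\ell\gamma R_I\le\tfrac12.$$

Put $\Sigma=\sum_j(\Lambda_j-1)$. Expanding the logarithms gives
$$\Big|\prod_j\Lambda_j-1\Big|\le e^{|\Sigma|+2|I|\delta^2}-1.$$
Azuma's exponential bound, applied to the four martingales $\pm\operatorname{Re}\Sigma\pm\operatorname{Im}\Sigma$, gives $\mathbb Ee^{\lambda|\Sigma|}\le4e^{2\lambda^2|I|\delta^2}$. Take $\lambda=\sqrt{L/(|I|\delta^2)}\ge1$. By Jensen's inequality,
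$$\mathbb E[e^{|\Sigma|}\mid\mathcal E]\le\Big(\frac{\mathbb Ee^{\lambda|\Sigma|}}{\Pr_x(\mathcal E)}\Big)^{1/\lambda}\le e^{O(\delta\sqrt{|I|L})}=e^{O(c/L)}.$$
The ratio in the statement equals $\mathbb E[\prod_j\Lambda_j\mid\mathcal E]$. It is therefore within $O(c/L)$ of one, which suffices for small $c$. ∎

We next choose the functions $u_I$. For $x$ in the cube, define vectors $A_I,N_I\in\mathbb R^D$ by
$$A_I=\mathbb E\Big[\sum_{t\in I}\frac{a(\omega_t)}{1+\theta\gamma\langle a(\omega_t),x\rangle}\Bigm|M_I\Big],\qquad N_{I,P}=\mathbb E\Big[\sum_{t\in I}|a_P(\omega_t)|\Bigm|M_I\Big].$$
By (4) and the Markov property,
$$\mathbb E[A_I\mid M_{t_0}]=0,\qquad A_I=\mathbb E[A_{I'}+A_{I''}\mid M_I],\qquad\partial_\theta\ln K_t=\gamma\langle A_{\{t\}},x\rangle.$$

A value of $N_{I,P}$ far above $|I|/D$ means that the memory has recorded a snapshot at $P$. We isolate these coordinates with an analytic cutoff. Set
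$$\tau_I=\frac{2|I|}{D},\qquad w(y)=\frac{y^\ell}{1+y^\ell},\qquad U_{I,P}=w\Big(\frac{N_{I,P}}{2\tau_I}\Big)A_{I,P},\qquad V_I=A_I-U_I,$$
and take $u_I=\gamma\langle U_I,x\rangle$. Then $\Delta_I=\gamma\langle G_I,x\rangle$. With bars denoting centering as before, $G_I=A_I-\bar U_I=\bar V_I$ when $|I|=1$, and otherwise
$$G_I=\mathbb E[\bar U_{I'}+\bar U_{I''}\mid M_I]-\bar U_I=\bar V_I-\mathbb E[\bar V_{I'}+\bar V_{I''}\mid M_I].\tag{7}$$

The first expression will show that $G_I$ has small total mass, and the second that its entries are small. For a fixed value of $M_I$, the same formulas with $z$ in place of $x$ define a meromorphic function $G_I(z)$. The identities above are algebraic, so they remain valid.

**Lemma 6.** *For each $x\in\{\pm1\}^D$, the function $G_I$ is holomorphic on a neighborhood of the ball $\|z-x\|_1\le R_I$. On this ball $|G_{I,P}(z)|\le g_P(x)$, for a vector $g(x)$ with*
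$$\|g(x)\|_1=O(L),\qquad\|g(x)\|_\infty=O(|I|/D).$$

*Proof.* Write $N_P=N_{I,P}(x)$ and $y_P=N_P/(2\tau_I)$. We first show that
$$\sum_Pw(y_P)N_P=O(L).\tag{8}$$
Let $J=\{P:N_P>\tau_I\}$, which is a fixed set once the value of $M_I$ is fixed. Before conditioning on $M_{t_1}$, the number of snapshots in $I$ with bases $(Y,P)$ for some $P\in J$ is binomial with mean $|I||J|/(3D)$. Applying (1) to this count and using (P1),
$$\sum_{P\in J}N_P\le\frac{|I||J|}{D}+O(L)\le\frac12\sum_{P\in J}N_P+O(L).$$
Outside $J$ we have $w(y_P)\le2^{-\ell}$, so those terms total at most $2^{-\ell}|I|\le1$. This proves (8).

Now let $z$ lie in the ball. Lemma 5 applies to $I$ and to both halves, from every starting value. Each conditional probability in the definition of $G_I$ is therefore multiplied by a factor within $1/(4\ell)$ of one. Also $|1+\theta\gamma\langle a(\omega),z\rangle|\ge1/2$. It follows that
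$$|A_{I,P}(z)|=O(N_P),\qquad N_{I,P}(z)=\zeta_PN_P\quad\text{with }|\zeta_P-1|\le\frac1{4\ell}.$$

Since $|\zeta_P^\ell-1|\le1/2$, we have $|1+(\zeta_Py_P)^\ell|\ge1+y_P^\ell/2$. Thus no denominator vanishes, and
$$|U_{I,P}(z)|=O\big(w(y_P)N_P\big),\qquad|V_{I,P}(z)|=O\Big(\frac{\tau_Iy_P}{1+y_P^\ell}\Big)=O(\tau_I).$$
These bounds and (8) hold for both halves as well, and for all memory values.

Substitution into the first expression for $G_I$ bounds its entries by a vector that is independent of $z$ and has $1$-norm $O(L)$. When $|I|=1$, we also use $\sum_PN_P\le1$. Substitution into the second expression bounds every entry by $O(\tau_I)$. Take $g(x)$ to be the entrywise minimum of the two bounds. ∎

The vector $G_I$ depends on $x$, so it could be aligned with $x$. The last lemma limits this alignment.

**Lemma 7.** *Let $R\ge4q$. Suppose $G$ is a $\mathbb C^D$-valued function that is real on $\{\pm1\}^D$ and holomorphic near every ball $\|z-x\|_1\le R$ with $x\in\{\pm1\}^D$. Suppose $|G_P(z)|\le g_P(x)$ on that ball, where $\|g(x)\|_1\le a_1$ and $\|g(x)\|_2\le a_2$. Then, for uniform $x$,*
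$$\|\langle G(x),x\rangle\|_{(q)}\le q\max\{a_2,\ 2qa_1/R\}.$$

*Proof.* Expand the $q$-th power as a sum over tuples $(P_1,\dots,P_q)$. For one tuple, let $J$ be the set of indices occurring exactly once, and let $F=\prod_jG_{P_j}$. Fix the coordinates of $x$ outside $J$. By the fundamental theorem of calculus, the average of $F(x)\prod_{P\in J}x_P$ over $\{\pm1\}^J$ equals the average of $(\prod_{P\in J}\partial_P)F$ over $[-1,1]^J$.

Put $\varrho=R/(2q)$. Take a polydisc of radius $\varrho$ in these coordinates, centered at any point of $[-1,1]^J$. It lies within $1$-norm distance $q(2+\varrho)\le R$ of every corner. Cauchy's estimate bounds the mixed derivative by $\varrho^{-|J|}\prod_jg_{P_j}(x)$ for every corner $x$, and hence by the average over the corners. Therefore
$$\mathbb E_x\langle G(x),x\rangle^q\le\mathbb E_x\sum_{P_1,\dots,P_q}\varrho^{-|J|}\prod_jg_{P_j}(x).$$

Group the tuples by the partition of $\{1,\dots,q\}$ that records which indices are equal. A singleton contributes a factor of at most $a_1/\varrho$. A part of size $j\ge2$ contributes at most $\sum_Pg_P(x)^j\le a_2^j$. There are at most $q^q$ partitions, and $q$ is even, so the claim follows. ∎

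We can now prove the second main result.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and a Pauli $(T,S)$-procedure solves Problem 1 for all traceless $k$-qubit observables with eigenvalues $\pm1$, then*
$$T=\Omega\Big(\frac{9^k}{\epsilon^2L^{14}}\Big),\qquad L=S+k+\log_2(1/\epsilon).$$

*Proof.* If $D<C_1L^7$, this follows from the trivial bound. Otherwise, let $b$ be the largest power of two not exceeding $c'D/L^7$. The constant $c'\le1$ is chosen small enough that $R_I\ge4q$ whenever $|I|\le b$. Such a $b$ exists because $C_1$ is large, and it divides $T$.

By Lemma 6, we may apply Lemma 7 with $a_1=O(L)$ and $a_2=O(\sqrt{L|I|/D})$. For each value of $M_I$, this gives
$$\|\langle G_I(x),x\rangle\|_{(q)}=O\big(L^{11/2}\sqrt{|I|/D}\big).$$
The distribution of $M_I$ depends on $x$, so we use (2) to take the maximum over its $2^{2S}$ values:
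$$\mathbb E_x\mathbb E\Delta_I^2\le\mathbb E_x\max_{M_I}\Delta_I^2=O(L^{11}|I|/D^2).$$

At the top scale, (8) gives $|\bar u_I|=O(L/\sqrt D)$. There are $O(L)$ scales. Lemma 1 and Jensen's inequality therefore yield
$$\mathbb E_x|\partial_\theta\mathbb Ef|=O\Big(L\sqrt{\frac{T}{bD}}+L^{13/2}\frac{\sqrt T}{D}\Big)=O\Big(L^{13/2}\frac{\sqrt T}{D}\Big).$$
Integrating up to $\theta_*=O(\epsilon)$ and comparing with (6), we obtain $T=\Omega(D^2/(\epsilon^2L^{13}))$.

For large $C_1$ this exceeds $2D/L^7$. Hence padding at most doubled the number of steps, and the bound holds for the original procedure. ∎

Together with Theorem 1, the two lower bounds determine the cost of QCQC in small space.

**Corollary 1.** *Let $\epsilon\le\epsilon_0$. With $\operatorname{polylog}(d/\epsilon)$ bits, and up to $\operatorname{polylog}(d/\epsilon)$ factors, the optimal number of steps in Problem 1 is:*

- *$dB/\epsilon^2$ for the class $\operatorname{tr}(O^2)\le B$, where $1\le B\le d$;*
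- *$9^k/\epsilon^2$ for Pauli procedures and $k$-qubit observables.*

*For fixed $\epsilon$ and $\kappa>0$, saving a factor $d^\kappa$ in either case requires $S=\Omega(d^{\kappa/14})$ as $d\to\infty$.*

### D. Relaxing the Restrictions

Two simple constructions show that the hypotheses are needed. The first keeps the measurements of $\rho$ used in [3] and spends more space. It reduces the number of steps; we make no claim about the gate cost of its state preparations.

**Proposition 1.** *For every integer $s\ge1$, Problem 1 can be solved with $s\operatorname{polylog}(d/\epsilon)$ bits in*

- *$O\big(s+(d+d^2B/s)/\epsilon^2\big)$ steps with Clifford snapshots, when $\operatorname{tr}(O^2)\le B\le d$;*
- *$O\big(s+(4^k+10^k/s)/\epsilon^2\big)$ steps by a Pauli procedure, for $k$-qubit observables.*

*Proof.* In each round, store $s$ snapshots. Let $\bar\rho=\sum_j\lambda_j|e_j\rangle\langle e_j|$ be the average of their unbiased CST estimates $\hat\rho$. Then take $s$ shots. Each draws $j$ uniformly, prepares $|e_j\rangle$, and records $d\lambda_j$ times the outcome.

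Given $\bar\rho$, a record has mean $\operatorname{tr}(O\bar\rho)$ and second moment $d\operatorname{tr}(O^2\bar\rho^2)$. Moreover, $\mathbb E\bar\rho^2\preceq\rho^2+\mathbb E\hat\rho^2/s$. Clifford snapshots satisfy $\mathbb E\hat\rho^2=(d-1)\rho+d\,\mathbb I$, and Pauli snapshots satisfy $\operatorname{tr}(\hat\rho^2)=5^k$. The variance of $\operatorname{tr}(O\hat\rho)$ is at most $3B$ and $4^k$, respectively [2].

The average record of a round thus has variance $O(d+d^2B/s)/s$ in the first case and $O(4^k+10^k/s)/s$ in the second. Average over rounds, keeping each record to precision $\epsilon/10$, and apply Chebyshev's inequality. ∎

Exponential space therefore lowers the two counts to $O(d\sqrt B/\epsilon^2)$ and $O(4^k/\epsilon^2)$. In particular, a polynomial loss in $S$ cannot be removed from Theorems 2 and 3.

The second construction shows that Theorem 3 needs the bases to be random. It uses the Pauli expansion of [4].

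**Proposition 2.** *If the single-qubit Pauli bases may be chosen, Problem 1 for $k$-qubit observables can be solved in $O(8^k/\epsilon^2)$ steps, with $O(k+\log(1/\epsilon))$ bits and product-state preparations.*

*Proof.* Write $\operatorname{tr}(O\rho)=\sum_Pr_Po_P$ over all $4^k$ Pauli strings, where $r_P=\operatorname{tr}(P\rho)$ and $o_P=2^{-k}\operatorname{tr}(PO)$. For each $P$ in turn, estimate $r_P$ from $s$ copies. Estimate $o_P$ from $s$ shots on uniformly random elements of a product eigenbasis of $P$, multiplying each outcome by the eigenvalue. Add the product of the two estimates to a counter.

The result is unbiased. Since $\sum_Pr_P^2\le2^k$ and $\sum_Po_P^2\le1$, its variance is at most $(2^k+1)/s+4^k/s^2$. Hence $s=O(2^k/\epsilon^2)$ suffices. ∎

## IV. Conclusion

With black-box measurement access to the observable and a polylogarithmic classical memory, both measurement counts in [3] are optimal up to polylogarithmic factors at small error. The count $dB/\epsilon^2$ is optimal over all single-copy measurements, and $9^k/\epsilon^2$ is optimal for random Pauli snapshots.

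We have not optimized the powers of $L$, and the exact tradeoff at exponential space remains open. So do the best small-space exponent for chosen Pauli bases and the effect of keeping a few qubits between steps.
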